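# GRAM–SCHMIDT CHANGES THE SAMPLE COMPLEXITY OF RIEMANNIAN SGD: SHARP EXPONENTS FOR AN ORTHOGONAL LAYER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Orthogonal layers are trained by taking a gradient step and retracting it to the constraint set. Recent work showed that the QR retraction makes the trajectory depend on the order of the weight columns, and left open whether this affects final accuracy. We prove that it can, and that it changes the exponent of the sample complexity. We study online Riemannian SGD for a $p\times p$ orthogonal layer with a fixed readout, on a Gaussian single-index task with information exponent $s$. Every uniformly second-order retraction, including the polar, Cayley and exponential maps, needs $\tilde\Omega(p^{s-1})$ samples. For $s\ge4$, QR learns every target supported on the first $k$ coordinates from $\tilde O((kp)^{(s-1)/2})$ samples, without knowing $k$. We prove a matching lower bound for all deterministic step-size schedules of size $O(1/p)$, and we also find the sharp exponent for $s=3$. Reordering the columns of the same model can therefore halve its sample exponent. On a noiseless classification task, test accuracy tends to 100% under one ordering and to 50% under the reverse ordering. The cause is that the QR defect cancels, on the leading columns, the weight decay that second-order retractions generate from gradient noise.

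## 1 INTRODUCTION

Networks with orthogonality constraints are often trained by Riemannian stochastic gradient descent (SGD),

$$X_{t+1}=R_{X_t}\big(-\eta_t\operatorname{grad}\ell_t(X_t)\big),\tag{1}$$

where $\ell_t$ is the loss on a fresh sample and $R$ is a retraction. The usual convergence guarantees hold for any smooth retraction (Bonnabel, 2013), so $R$ is normally chosen for speed. A common choice is QR factorization, that is, Gram–Schmidt orthogonalization of the columns.

Anonymous (2026) computed the tangential defect by which QR differs from the polar retraction. They showed that it can rule out a modified loss, and that column-permuted copies of a network separate within a few updates. Rounding errors prevented them from deciding whether the copies reach different accuracies. One might expect that they do not, since the defect has order $\eta^2$ while the update has order $\eta$.

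In high dimension this comparison is misleading. At a random initialization the mean gradient is tiny, whereas the defect is quadratic in the gradient noise, whose norm is of order $\sqrt p$. We show that the defect then determines how much data is needed. For a target carried by the first $k$ coordinates, Gram–Schmidt replaces the dimension $p$ by $\sqrt{kp}$.

**Contributions.**

1. **Closed-Form Update.** We compute one QR step exactly (Theorem 1). It shrinks each weight in proportion to the squared weights that precede it.
2. **A Smaller Sample Exponent.** Constant-step SGD with QR learns from $\tilde O(d_k^{s-1})$ samples, where $d_k=\max\{\sqrt{kp},p^{2/s}\}$ (Theorem 3).
3. **Matching Lower Bounds.** No admissible schedule improves this exponent (Theorem 4). Second-order retractions need $\tilde\Omega(p^{s-1})$ samples for every target (Proposition 5).
4. **Final Accuracy.** Column order alone can decide between asymptotically perfect and chance-level test accuracy (Corollary 7).

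**Scope and Theoretical Regime.** We treat one square orthogonal layer, Gaussian inputs and one-pass training in exact arithmetic. The exponent $s\ge3$ is fixed and $p\to\infty$. Tildes hide powers of $\log p$.

## 2 RELATED WORK

**Retractions in Stochastic Optimization.** Absil & Malick (2012) showed that projection-like retractions are second order. Gess et al. (2024) use second-order retractions to obtain a diffusion approximation of (1) on a fixed manifold. The closest work is Anonymous (2026), from which we take the defect and the question. We know of no earlier result in which the retraction changes a sample exponent.

**The Information Exponent.** Ben Arous et al. (2021) proved that online SGD on the sphere has sample complexity $\tilde\Theta(p^{s-1})$ for $s\ge3$. We follow their setting and their decomposition into drift and martingale terms. Proposition 5 is a variant of their lower bound. Barzilai & Shamir (2026) obtain the same barrier for unconstrained SGD. Tan & Vershynin (2023) used diffusion to escape the equator in phase retrieval. Known ways to lower the exponent include smoothing the loss (Damian et al., 2023), anisotropic inputs (Mousavi-Hosseini et al., 2023), and batch reuse (see Tsiolis et al., 2025). Here the loss is unchanged, the inputs are isotropic, and each sample is used once.

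**Broken Rotation Invariance.** Ng (2004) showed that rotation-invariant learners can be inefficient on sparse targets. In (1), the model, metric and initialization distinguish no input coordinates. The preference for a basis enters only through the retraction.

## 3 PRELIMINARIES

Let $x\sim N(0,I_p)$, and let the label $y$ depend on $x$ only through $\langle\theta,x\rangle$, for an unknown unit vector $\theta$. The network applies $X\in\mathrm{St}(p,p)=O(p)$ and then a fixed unit readout $a$. Its loss is $\ell(a^\top Xx,y)$. Write

$$w=X^\top a,\qquad m=\langle\theta,w\rangle .$$

We draw $X_0$ from Haar measure. As in Ben Arous et al. (2021), we condition on $m_0\ge0$.

In the Frobenius metric, the tangent step in (1) is $V=X(wv^\top-vw^\top)$, where

$$v=\eta h\,(x-\langle w,x\rangle w),\qquad h=-\tfrac12\partial_1\ell(\langle w,x\rangle,y),\qquad \rho=\|v\|.\tag{2}$$

**Assumption 1.** There are an integer $s\ge3$ and constants $c_0,C_0>0$, independent of $p$, such that for every unit $w$:

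- (a) $\mathbb Ev=\eta\psi(m)(\theta-mw)$, where $\psi(m)=\chi(m)m^{s-1}$ and $c_0\le\chi\le C_0$;
- (b) $\|h\|_{L^q}\le C_0q^{C_0}$ for all $q\ge2$;
- (c) $\mathbb Eh^2\ge c_0$ whenever $|m|\le c_0$.

We assume this throughout; $s$ is the *information exponent*. One example is the squared loss with teacher and student activations equal to the Hermite polynomial of degree $s$.

A schedule is *admissible* if it is deterministic and $0\le\eta_t\le(\log p)/p$. This includes the standard scaling $\eta=O(1/p)$. For an interval $J$ of steps, put $u(J)=\sum_{t\in J}\eta_t^2$, and let $u_t=u([0,t))$. For an interval $I$ of coordinates, $\theta_I$ is $\theta$ with the other coordinates set to zero.

The QR retraction is $\mathrm{qf}(X+V)$, with positive diagonal in the triangular factor. The polar retraction is $\mathrm{pf}(X+V)$.

**Definition 1.** A retraction is *uniformly second order* if $\|R_X(V)-\mathrm{pf}(X+V)\|_2\le C_0\|V\|_F^3$ whenever $\|V\|_F\le c_0$.

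The polar, Cayley and exponential maps qualify, since at $V=XK$ each equals $X(I+K+K^2/2+O(\|K\|^3))$.

## 4 THE TANGENTIAL DEFECT AS ORDERED WEIGHT DECAY

### 4.1 Closed-Form Update

Since $v\perp w$, we have $(X+V)^\top a=w+v$ and $(X+V)^\top(X+V)=I+\rho^2ww^\top+vv^\top$. The polar retraction therefore gives spherical SGD:

$$w^+=(w+v)/\sqrt{1+\rho^2}.\tag{3}$$

For QR, define

$$F_j=\sum_{i\le j}w_i^2,\quad G_j=\sum_{i\le j}w_iv_i,\quad H_j=\sum_{i\le j}v_i^2,\quad \Delta_j=(1+\rho^2F_j)(1+H_j)-\rho^2G_j^2 .$$

**Theorem 1 (One QR Step).** *Under the QR retraction,*

$$w_j^+=\frac{(1+H_{j-1}-\rho^2G_{j-1})\,w_j+(1+\rho^2F_{j-1}-G_{j-1})\,v_j}{\sqrt{\Delta_{j-1}\Delta_j}}.\tag{4}$$

*If $\rho\le1/10$, then also*

$$F_j^+\ge F_j+2G_j+\tfrac12H_j-2G_j^2-2\rho^2F_j^2.\tag{5}$$

Put $\bar F_j=(F_{j-1}+F_j)/2$. To leading order, (3) and (4) read

$$\text{polar: }\ w_j^+\approx(1-\tfrac12\rho^2)w_j+v_j,\qquad\quad\text{QR: }\ w_j^+\approx(1-\rho^2\bar F_j)w_j+v_j .$$

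The difference is the dominant part of the defect of Anonymous (2026). Wherever $F_j$ is small, it cancels almost all of the decay.

This suggests the following heuristic. In each step, noise adds about $\eta^2k$ to $F_k$, and decay removes about $\eta^2pF_k^2$. So $F_k$ settles near $\sqrt{k/p}$, and the $k$th weight fluctuates at scale $(kp)^{-1/4}$. That is the overlap of a random vector in dimension $\sqrt{kp}$.

### 4.2 Sums Under Monotone Decay

The decay factors depend on the trajectory, so the damped sum of past noise is not a martingale. The next lemma controls it using only monotonicity. Its proof is a two-parameter form of the Rademacher–Menshov dyadic argument.

**Lemma 2 (Monotone Weights).** *Let $(z_{j,t})$ be a real array on $I\times J$ such that $|\sum_{I'\times J'}z_{j,t}|\le\Lambda\|\theta_{I'}\|\sqrt{u(J')}$ for all subintervals $I',J'$. Let $\pi_{j,t}\in[0,1]$ be nonincreasing in $j$ and nondecreasing in $t$. Then*

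$$\Big|\sum_{I\times J}\pi_{j,t}z_{j,t}\Big|\le(1+\log_2p)\,\Lambda\,\|\theta_I\|\sqrt{u(J)}.$$

## 5 SAMPLE COMPLEXITY AND FINAL ACCURACY

Define

$$d_k=\max\{\sqrt{kp},\,p^{2/s}\},\qquad \kappa(\theta)=\sum_{j=1}^p\frac{\theta_j^2}{\sqrt{jp}},\qquad d(\theta)=\max\{1/\kappa(\theta),\,p^{2/s}\}.$$

Then $d(e_k)=d_k$ and $d_1\le d(\theta)\le p$. For $s\ge4$ we have $d_k=\sqrt{kp}$. Below, $\mathcal L$ is a sufficiently large power of $\log p$, with exponent depending only on $s,c_0,C_0$.

### 5.1 Learning with QR

**Theorem 3 (Upper Bound).** *Suppose $\|\theta_{>k}\|\le1/\mathcal L$. Run (1) with QR and a constant step size $p^{-s}\le\eta\le d_k^{-s/2}/\mathcal L$. With probability $1-o(1)$,*

$$m_t^s\ge1-\frac1{\log p}\qquad\text{for all }\ \mathcal L\,\eta^{2/s-2}\le t\le p^{2s}.$$

*In particular, $\mathcal L^3d_k^{s-1}$ samples suffice.*

The power $m_t^s$ allows for the sign symmetry when $s$ is even. The learner need not know $k$. Given a budget $N\le p^{2s-2}$, the step size $\eta=(\mathcal L/N)^{s/(2s-2)}$ works for every $k$ with $\mathcal L^3d_k^{s-1}\le N$.

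### 5.2 Lower Bounds for Every Schedule

**Theorem 4 (Lower Bound for QR).** *For every unit $\theta$ and every admissible schedule, QR satisfies, with probability $1-o(1)$,*

$$|m_t|\le\mathcal L/\sqrt{d(\theta)}=o(1)\qquad\text{for all }t\le d(\theta)^{s-1}/\mathcal L .$$

**Proposition 5 (Second-Order Retractions).** *For a uniformly second-order retraction, the same conclusion holds with $p$ in place of $d(\theta)$.*

### 5.3 Consequences

**Corollary 6 (Sharp Exponents).** *Let $\theta=e_k$, or let $\theta$ have entries $\pm k^{-1/2}$ in its first $k$ coordinates. With the best admissible schedule, QR has sample complexity $\tilde\Theta(d_k^{s-1})$, both for overlap bounded away from zero and for $|m|\to1$. If $|\theta_j|\le Cj^{-\gamma}$ for fixed $C$ and $\gamma>1/2$, the sample complexity is $\tilde\Theta(d_1^{s-1})$.*

Table 1: Samples needed, up to logarithmic factors.

| Retraction | Target | $s=3$ | $s\ge4$ |
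|---|---|---|---|
| QR | $e_1$ | $p^{4/3}$ | $p^{(s-1)/2}$ |
| QR | $e_k$ | $\max\{kp,p^{4/3}\}$ | $(kp)^{(s-1)/2}$ |
| QR | $e_p$ | $p^2$ | $p^{s-1}$ |
| Second order | any | at least $p^2$ | at least $p^{s-1}$ |

For a permutation matrix $\Pi$, replacing $(X,x)$ by $(X\Pi,\Pi^\top x)$ preserves the network function and replaces $\theta$ by $\Pi^\top\theta$. The first three rows thus describe one model and one task, stored in different orders.

**Corollary 7 (Column Order Decides Accuracy).** *For each $s\ge3$ there is a polynomial $\sigma$ with the following property. Let $y=\operatorname{sign}\sigma(x_j)$. Train on $\lceil p^{s/2}\rceil$ samples with $\ell(z,y)=-2y\sigma(z)$, and predict $\operatorname{sign}\sigma(a^\top Xx)$. The final test accuracy converges in probability to*

- *$1$ under QR with $\eta=d_1^{-s/2}/\mathcal L$, if $j=1$;*
- *$1/2$ under QR with any admissible schedule, if $j\ge p/\log p$;*
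- *$1/2$ under any uniformly second-order retraction and admissible schedule, for every $j$.*

## 6 DISCUSSION, DELIMITATIONS, AND SCOPE

**The gain is an inductive bias.** For bounded $k$, the QR rate is below the $p^{s/2}$ achieved by smoothing, which is optimal among correlational statistical query methods for arbitrary targets (Damian et al., 2023). There is no conflict, because QR favors particular targets. By Theorem 4, it gives no polynomial gain on a target spread evenly over all coordinates.

**Changing the retraction changes the learner.** The polar retraction restores permutation equivariance. When the relevant features come first and $s\ge4$, it also squares the number of samples needed.

**What is not covered.** The bounds match for the targets of Corollary 6 and in the worst case over targets supported on the first $k$ coordinates. We do not claim that they match for every $\theta$. The lower bounds exclude larger steps, and some restriction is necessary: by (4), one step with $\eta=1$ makes the first coordinate of $w$ of order one with constant probability. We do not analyze the convolutional or recurrent networks of Anonymous (2026).

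## REPRODUCIBILITY STATEMENT

Appendix A proves every result. No claim relies on numerical experiments.

## A PROOFS

**Proof of Theorem 1 (One QR Step).** The case $\rho=0$ is trivial. Otherwise put $U=[\rho w,\ v]\in\mathbb R^{p\times2}$ and $b=(1/\rho,1)^\top$. If $X+V=QR$, then $R^\top R=I+UU^\top$ and $w^+=R^{-\top}Ub$. Let $U_j$ be row $j$ of $U$, and set

$$\Sigma_j=U_{\le j}^\top U_{\le j}=\begin{pmatrix}\rho^2F_j&\rho G_j\\ \rho G_j&H_j\end{pmatrix}.$$

The $j$th leading principal minor of $I+UU^\top$ is $\det(I+\Sigma_j)=\Delta_j$, so $R_{jj}^2=\Delta_j/\Delta_{j-1}$. Forward substitution gives

$$R_{jj}w_j^+=U_jb-U_jU_{<j}^\top(I+U_{<j}U_{<j}^\top)^{-1}U_{<j}b=U_j(I+\Sigma_{j-1})^{-1}b .$$

Inverting the $2\times2$ matrix yields (4).

By triangularity,

$$F_j^+=b^\top\Sigma_j(I+\Sigma_j)^{-1}b=b^\top\big(\Sigma_j+(\det\Sigma_j)I\big)b/\Delta_j.$$

Dropping the index $j$, this says

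$$F^+-F=\frac{2G+H-G^2-\rho^2F^2+\rho^2(1-F)(FH-G^2)}{\Delta}.$$

We have $G^2\le FH$, $F\le1$, $H\le\rho^2$ and $1\le\Delta\le1+\rho^2F+2H$. Hence $H/\Delta\ge(1-3\rho^2)H$, and

$$2G/\Delta\ge2G-2|G|(\rho^2F+2H)\ge2G-\rho^2F^2-G^2-4\rho H .$$

Since $1-3\rho^2-4\rho\ge1/2$, we obtain (5). □

**Proof of Lemma 2 (Monotone Weights).** Because $\pi=\int_0^1\mathbf 1\{\pi>\lambda\}\,d\lambda$, we may assume that $\pi$ takes values in $\{0,1\}$. Number $I$ from $1$. Then $\pi_{j,t}=\mathbf 1\{j\le n_t\}$ with $n_t$ nondecreasing.

The binary expansion of $n_t$ splits $\{1,\dots,n_t\}$ into dyadic intervals, at most one of each length. The interval $I'=(2q2^i,(2q+1)2^i]$ occurs exactly when $(2q+1)2^i\le n_t<(2q+2)2^i$. It is therefore used on an interval $J(I')$ of steps.

For fixed $i$, the intervals $I'$ are disjoint, and so are the intervals $J(I')$. By Cauchy–Schwarz they contribute at most

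$$\Lambda\sum_{I'}\|\theta_{I'}\|\sqrt{u(J(I'))}\le\Lambda\|\theta_I\|\sqrt{u(J)}.$$

There are at most $1+\log_2p$ values of $i$. □

We also use the one-index version, *Abel's inequality*: a sum with monotone weights in $[0,1]$ is bounded by the largest absolute unweighted sum over a subinterval.

**Estimates common to the remaining proofs.** Constants $c,C$ and exponents $O(1)$ depend only on $s,c_0,C_0$, and $p$ is large. Let $\mathbb E_t$ denote expectation given the past, and put $\xi_t=v_t-\mathbb E_tv_t$. Let $L=(\log p)^B$ for a large constant $B\ge2$, and let $f_j=L^{-2}\sqrt{j/p}$.

*A good event.* With probability $1-o(1)$, the following hold for all $j,I$ and all steps and intervals $J$ in $[0,p^{2s}]$.

- **(E1)** $|w_{j,0}|\le L/\sqrt p$, $\ |\langle\theta_I,w_0\rangle|\le L\|\theta_I\|/\sqrt p$, and $m_0\ge1/(L\sqrt p)$.
- **(E2)** $|v_j|\le L\eta$, $\ |G_j|\le L\eta\sqrt{F_j}$, $\ |\langle\theta_I,v\rangle|\le L\eta\|\theta_I\|$, and $|\sum_{j\in I}\theta_jG_{j-1}v_j|\le L\eta^2\|\theta_I\|$.
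- **(E3)** $|\sum_{t\in J}\langle b_t,\xi_t\rangle|\le L\sqrt{u(J)}$, where $b_t$ is $e_j$, or $\theta_I/\|\theta_I\|$, or $\mathbf 1\{F_{j,t}\le2f_j\}\,w_{\le j,t}/\sqrt{2f_j}$.
- **(E4)** $|\sum_{t\in J}(H_{j,t}-\mathbb E_tH_{j,t})|\le L(j/p)\sqrt{u(J)}$.

Statement (E1) is standard concentration and anti-concentration on the sphere.

The first three quantities in (E2) are $\eta h$ times Gaussian linear forms. The fourth is $\eta^2h^2x^\top PMPx$, where $P$ projects onto $w^\perp$ and $M_{ij}=w_i\theta_j\mathbf 1\{i<j,\ j\in I\}$. Here $|\operatorname{tr}PMP|=|w^\top Mw|\le\|M\|_F\le\|\theta_I\|$. So the Gaussian quadratic form has $L^q$ norm at most $Cq\|\theta_I\|$.

For (E3) and (E4), use Burkholder's inequality for martingale differences (Burkholder, 1988): for $q\ge2$,

$$\Big\|\sum\zeta_t\Big\|_q\le(q-1)\Big(\sum\|\zeta_t\|_q^2\Big)^{1/2}.$$

By Assumption 1(b) and Hölder's inequality, each quantity in (E2)–(E4), divided by its stated scale without the factor $L$, has $L^q$ norm at most $Cq^C\log p$. Markov's inequality with $q=\log^2p$ and a union bound over polynomially many events prove the claim.

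All pathwise estimates below are made on this event. In particular, $\rho^2\le L^2\eta^2p\le L^3\eta$.

*Nondegenerate noise.* Suppose $|m|\le c_0$. The Paley–Zygmund inequality gives $\mathbb P(|h|\ge c)\ge c$. A standard Gaussian lies in $[-c/2,c/2]$ with probability at most $c/2$. Therefore, for any fixed vector $b$,

$$\mathbb E_t\langle b,v\rangle^2\ge c\eta^2(\|b\|^2-\langle b,w\rangle^2),\qquad\text{and so}\qquad \mathbb E_tH_j\ge c\eta^2(j-1).\tag{6}$$

Apply (E4) with $j=p$. If $|m|\le c_0$ on $J$ and $u(J)\ge1/p$, we get

$$\sum_{t\in J}\rho_t^2\ge cp\,u(J).\tag{7}$$

*The QR recursion.* Put $\bar H_j=(H_{j-1}+H_j)/2$. Then $(\Delta_{j-1}\Delta_j)^{-1/2}=1-\rho^2\bar F_j-\bar H_j+O(\rho^4)$. Each of $\rho^4$, $\rho^2|G_{j-1}|$, $\rho^2|v_j|$ and $v_j^2$ is at most $L^6\eta^2$. Thus (4) becomes

$$w_j^+=(1-\rho^2\bar F_j)w_j+v_j+\varepsilon_j,\qquad \varepsilon_j=-G_{j-1}v_j-\bar H_jv_j+O(L^6\eta^2)(|w_j|+|v_j|).\tag{8}$$

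Bound the three terms of $\varepsilon$ by (E2), Abel's inequality and Cauchy–Schwarz, respectively. This gives

$$|\varepsilon_j|\le L^7\eta^2,\qquad|\langle\theta_I,\varepsilon\rangle|\le L^7\eta^2\|\theta_I\|.\tag{9}$$

Iterating (8),

$$w_{j,t}=D_j(-1,t)\,w_{j,0}+\sum_{r<t}D_j(r,t)(v_{j,r}+\varepsilon_{j,r}),\qquad D_j(r,t)=\prod_{r<i<t}(1-\rho_i^2\bar F_{j,i}).\tag{10}$$

The weights $D_j(r,t)\in[0,1]$ are nonincreasing in $j$ and nondecreasing in $r$.

**Proof of Theorem 3 (Upper Bound).** Put

$$\mu=\eta^{1/s},\qquad t_*=\mu^2/\eta^2=\mu^{2-s}/\eta,\qquad\delta=\mathcal L^{-2/s}.$$

The hypothesis gives $\mu^2d_k\le\delta$. Hence $\mu\le p^{-1/4}$, and each of $k\mu^2$, $kp\mu^4$, $\eta p$, $\mu$ and $\|\theta_{>k}\|$ is at most $\delta$. The exponents $O(1)$ below do not depend on $\mathcal L$, so we may take $\delta$ smaller than any fixed power of $1/L$ that arises.

Define the undamped overlap and the accumulated signal by

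$$Z_t=m_0+\sum_{r<t}\langle\theta,v_r\rangle,\qquad\Psi_t=\eta\sum_{r<t}|\psi(m_r)|.$$

Note that $\sum_{r<t}\|\mathbb E_rv_r\|\le\Psi_t$.

*Step 1: comparison of $m$ with $Z$.* Let $t\le L^4t_*$, so that $u_t\le L^4\mu^2$. In (10), the terms $\xi$ contribute at most $L\sqrt{u_t}$ to each coordinate, by (E3) and Abel's inequality. The errors contribute at most $L^7u_t\le L\sqrt{u_t}$. The conditional means contribute a vector of norm at most $\Psi_t$. Therefore

$$F_{k,t}\le C(L^2k/p+L^2ku_t+\Psi_t^2).$$

It follows that

$$\Gamma_t:=\sum_{r<t}\rho_r^2F_{k,r}\le L^{O(1)}\Big(\delta+\eta^2p\sum_{r<t}\Psi_r^2\Big).$$

By (10),

$$Z_t-m_t=\sum_j\theta_j(1-D_j(-1,t))w_{j,0}+\sum_{j,\,r<t}\theta_j(1-D_j(r,t))v_{j,r}-\sum_{j,\,r<t}\theta_jD_j(r,t)\varepsilon_{j,r}.$$

Split the first two sums at $j=k$. For $j\le k$ we have $0\le1-D_j\le\Gamma_t$. For $j>k$ we use $\|\theta_{>k}\|\le\delta$. The terms are bounded in absolute value as follows.

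- The first sum is at most $(\Gamma_t+\delta)L/\sqrt p$, by (E1) and Abel's inequality.
- The conditional means in the second sum give at most $(\Gamma_t+\delta)\Psi_t$, by Cauchy–Schwarz.
- The terms $\xi$ give at most $(\Gamma_t+\delta)L^2\sqrt{u_t}$, by (E3) and Lemma 2. Here we write $1-D=\Gamma_t(1-\pi)$ for $j\le k$, and take $\pi=D$ for $j>k$.
- The third sum is at most $L^7u_t$, by (9) and Abel's inequality.

Together,

$$|m_t-Z_t|\le L^{O(1)}\Big(\delta+\eta^2p\sum_{r<t}\Psi_r^2\Big)\big(p^{-1/2}+\mu+\Psi_t\big).\tag{11}$$

*Step 2: diffusion to the level $L\mu$.* Let $T$ be the first time at which $|Z_t|\ge L\mu$, and let $t_1=\lceil L^3t_*\rceil$. If $T=0$, go to Step 3. Otherwise (E1) gives $p^{-1/2}\le Lm_0\le L^2\mu$.

We claim that

$$|m_t-Z_t|\le\mu/L\qquad\text{for }t\le\min(T,t_1).\tag{12}$$

If this holds before time $t$, then $|m_r|\le2L\mu$ for $r<t$. So $\Psi_t\le C\eta t_1(2L\mu)^{s-1}\le L^{O(1)}\mu$, and $\eta^2p\sum_{r<t}\Psi_r^2\le L^{O(1)}p\mu^4$. The right side of (11) is then at most $L^{O(1)}\delta\mu\le\mu/L$. This proves (12) by induction.

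Next we bound $T$. In this paragraph we condition only on $X_0$. Let $T'$ be the minimum of $T$, $t_1$ and the first time at which $|m_t-Z_t|>\mu/L$. Put $Y=Z$ for even $s$, and $Y=Z+L\mu$ for odd $s$. Before $T'$ we have

$$Y\psi(m)\ge-C(\mu/L)^s=-C\eta/L^s.$$

Indeed, for odd $s$ both factors are nonnegative. For even $s$, opposite signs force $|m|,|Z|\le\mu/L$. By (6), for $t<T'$,

$$\mathbb E_t[Y_{t+1}^2-Y_t^2]=2\eta Y_t\psi(m_t)(1-m_t^2)+\mathbb E_t\langle\theta,v_t\rangle^2\ge c\eta^2 .$$

Also $|Y_{T'}|\le2L\mu+\max_{t<t_1}|\langle\theta,v_t\rangle|$. Using fourth moments, the maximum has mean square at most $C\eta^2\sqrt{t_1}\le\mu^2$. Optional stopping gives $\mathbb ET'\le CL^2t_*$, so $\mathbb P(T'=t_1)\le C/L$.

Combining this with (12), we have $T<t_1$ with probability $1-o(1)$. We assume this from now on.

We may also assume $Z_T>0$. For even $s$, replace $(m,Z)$ by $(-m,-Z)$ in the remaining steps if necessary; the bounds on $\psi$ are unchanged.

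For odd $s$, suppose that $Z_T\le-L\mu$. Let $r<T$ be the last time with $Z_r\ge-L\mu/2$. Increments of $Z$ are at most $L\eta=o(\mu)$, so $m\le-L\mu/3$ on $J=[r,T)$. By (E3),

$$Z_T-Z_r\ge cL^{s-1}u(J)/\mu-L\sqrt{u(J)}\ge-CL^{3-s}\mu .$$

This contradicts $Z_T-Z_r\le-L\mu/2$.

*Step 3: growth to constant overlap.* Whether or not $T=0$, we now have

$$L\mu\le Z_T=o(1),\qquad p^{-1/2}\le LZ_T,\qquad\Psi_T\le L^{O(1)}\mu.$$

For $t\ge T$ put

$$S_t=Z_T+\eta\sum_{T\le r<t}\psi(m_r)(1-m_r^2).$$

We show that $|m_t-S_t|\le S_t/2$ up to and including the first time at which $S_t>1/2$. This holds at $T$.

Suppose it holds on $[T,t)$, with $S\le1/2$ there. Then $S_{r+1}-S_r\ge c\eta S_r^{s-1}$ on that interval. So $S$ spends at most $Cy^{2-s}/\eta$ steps in each range $[y,2y)$. Summing over dyadic $y\ge L\mu$ gives $t-T\le t_*$.

Moreover, $\Psi_r\le\Psi_T+CS_r\le L^{O(1)}S_r$ for $T\le r\le t$. Summing again over dyadic $y\in[\mu,1]$,

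$$\eta^2p\sum_{r<t}\Psi_r^2\le L^{O(1)}\Big(p\mu^4+\eta p\sum_yy^{4-s}\Big)\le L^{O(1)}(p\mu^4+\eta p)\le L^{O(1)}\delta .$$

Hence (11) gives $|m_t-Z_t|\le L^{O(1)}\delta S_t\le S_t/4$.

Finally, (E3) gives $|Z_t-S_t|\le L\eta\sqrt{t-T}$. By the AM–GM inequality,

$$S_t\ge Z_T+c\eta Z_T^{s-1}(t-T)\ge cL^{s/2}\eta\sqrt{t-T}.$$

Since $s\ge3$, we get $|Z_t-S_t|\le S_t/4$. This closes the induction. Thus $m$ reaches $1/4$ by time $T+t_*$.

*Step 4: convergence and persistence.* By (8) and (9),

$$m^+-m=\langle\theta,v\rangle+O(L^2\eta^2p),\qquad L^2\eta^2p\le L^2\delta\eta.$$

For $m\in[1/8,1-1/L]$, the drift $\eta\psi(m)(1-m^2)$ is at least $c\eta/L$. By (E3), any $n$ consecutive steps taken from this range change $m$ by at least

$$c\eta n/L-L\eta\sqrt n\ge c\eta n/(2L)-CL^3\eta .$$

Single steps have size $O(L\eta)$, and $L^3\eta=o(1/L)$. So $m$ stays above $1/8$ and exceeds $1-1/L$ within $CL/\eta\le t_*$ steps. The same bound, applied to each later excursion below $1-1/L$, shows that $m\ge1-2/L$ up to time $p^{2s}$. The total time used is at most $t_1+2t_*\le\mathcal Lt_*$. □

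**Proof of Theorem 4 (Lower Bound for QR).** Put $M=L^7/\sqrt{d(\theta)}$ and $N=M^{-2(s-1)}$. We prove by induction that $|m_t|\le M$ for $t\le N$. Suppose this holds before time $t$.

*Step 1: the signal is no larger than the noise.* For $J\subset[0,t)$, Cauchy–Schwarz gives

$$\sum_{r\in J}\|\mathbb E_rv_r\|\le C_0M^{s-1}\sqrt{N\,u(J)}=C_0\sqrt{u(J)}.$$

So on $[0,t)$, (E3) holds with $v$ in place of $\xi$ and $2L$ in place of $L$.

*Step 2: noise fills the leading coordinates.* We claim that

$$F_{j,r}\ge f_j\qquad\text{if }j>L^4,\quad r\le t,\quad u_r\ge(jp)^{-1/2}.\tag{13}$$

Let $J\subset[0,t)$ be an interval on which $F_j\le2f_j$. Sum (5) over $J$, using (6), (E2), (E4) and Step 1. The change in $F_j$ is at least

$$cj\,u(J)-CL\sqrt{f_ju(J)}-L\tfrac jp\sqrt{u(J)}-\big(2L^2+8jL^{-2}\big)u(J)\ \ge\ c'j\,u(J)-f_j/2 .$$

The last step uses AM–GM and $L^2f_j/j+L^2j/p^2=o(f_j)$.

If $F_j\le2f_j$ throughout $[0,r)$, this gives $F_{j,r}\ge c'\sqrt{j/p}-f_j/2\ge f_j$. Otherwise, take the last time before $r$ at which $F_j>2f_j$. By (5) and (E2), one step later $F_j\ge3f_j/2$. After that it loses at most $f_j/2$. This proves (13).

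*Step 3: old noise is forgotten.* To cover small $j$ as well, replace $\bar F_j$ in (8) and (10) by $\max(\bar F_j,p^{-1/2})$, and move the difference into $\varepsilon$. The weights $D$ remain monotone.

The added error is supported on the initial segment where $\bar F_j<p^{-1/2}$. On that segment $F_j\le2p^{-1/2}$, so the added error has norm at most $2\rho^2p^{-3/4}$. The second bound in (9) becomes

$$|\langle\theta_I,\varepsilon\rangle|\le3L^2p^{1/4}\eta^2\|\theta_I\|.\tag{14}$$

For $j\le L^4$ we have $f_j\le p^{-1/2}$. Together with (13), this gives $\max(\bar F_{j,r},p^{-1/2})\ge f_j/2$ for every $j$, once $u_r\ge(jp)^{-1/2}$.

Put $W_j=L^3/\sqrt{jp}$, and suppose $u_t-u_r>W_j$. The steps $i\in(r,t)$ with $u_i\ge(jp)^{-1/2}$ form an interval $J$ with $u(J)\ge W_j/2$. By (7),

$$D_j(r,t)\le\exp(-cpW_jf_j)=e^{-cL}.$$

This is smaller than every fixed power of $1/p$.

*Step 4: summation.* Split the coordinates into blocks $I=[2^i,2^{i+1})\cap[1,p]$. For each block let

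$$J_I=\{r<t:\ u_t-u_r\le W_{2^i}\}.$$

Compute $m_t$ from (10).

- The initial condition contributes at most $L/\sqrt p$, by (E1) and Abel's inequality.
- All pairs $(j,r)$ outside the rectangles $I\times J_I$ together contribute at most $1/p$, by Step 3.
- On $I\times J_I$, the terms $v$ contribute at most $2L^2\|\theta_I\|\sqrt{u(J_I)}$, by Step 1 and Lemma 2.
- On $I\times J_I$, the errors contribute at most $3L^2p^{1/4}\|\theta_I\|u(J_I)$, by (14) and Abel's inequality. Here $p^{1/4}\sqrt{u(J_I)}\le L^{3/2}$.

There are at most $L$ blocks, and $u(J_I)\le\min(u_t,W_{2^i})$. By Cauchy–Schwarz,

$$|m_t|\le\frac{2L}{\sqrt p}+L^4\sum_I\|\theta_I\|\sqrt{u(J_I)}\le\frac{2L}{\sqrt p}+2L^6\sqrt{\min(u_t,\kappa(\theta))}.$$

If $d(\theta)=1/\kappa(\theta)$, the minimum is at most $1/d(\theta)$. If $d(\theta)=p^{2/s}$, the same holds because $u_t\le N(\log p)^2/p^2\le p^{-2/s}$. Since $d(\theta)\le p$, we conclude that $|m_t|\le M$. □

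**Proof of Proposition 5 (Second-Order Retractions).** Use the same induction with $M=L^3/\sqrt p$ and $N=M^{-2(s-1)}$. Step 1 is unchanged. By (3) and Definition 1,

$$m^+=(1-\rho^2/2)m+\langle\theta,v\rangle+O(\rho^3).$$

Iterate this with the weights $D(r,t)=\prod_{r<i<t}(1-\rho_i^2/2)$. The initial term is at most $L/\sqrt p$. Telescoping gives $\sum_rD(r,t)\rho_r^2\le2$, and $\rho\le L^2/\sqrt p$, so the cubic terms total at most $CL^2/\sqrt p$.

By (7), steps with $u_t-u_r>L/p$ have weight at most $e^{-cL}$. By Abel's inequality, the other terms $\langle\theta,v_r\rangle$ total at most $2L\sqrt{L/p}$. Hence $|m_t|\le CL^2/\sqrt p\le M$. □

**Proof of Corollary 6 (Sharp Exponents).** The first two targets have $\theta_{>k}=0$ and $\kappa(\theta)\le2/\sqrt{kp}$, so $d(\theta)\ge d_k/2$. For the third, $\|\theta_{>k}\|=O(k^{1/2-\gamma})$, which is at most $1/\mathcal L$ for some polylogarithmic $k$. Also $d(\theta)\ge d_1$. In each case apply Theorems 3 and 4. □

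**Proof of Corollary 7 (Column Order Decides Accuracy).** Let $z\sim N(0,1)$. Choose $\sigma$ to minimize $\mathbb E|\sigma(z)|$ over monic polynomials of degree $s$. A minimizer exists because we minimize a norm over a finite-dimensional affine space. By convexity we may take $\sigma(-z)=(-1)^s\sigma(z)$.

Put $g=\operatorname{sign}\sigma$. Since $\sigma\ne0$ almost everywhere, first-order optimality shows that $g$ is orthogonal to all polynomials of degree less than $s$. The Hermite expansions of $g$ and $\sigma$ therefore share only degree $s$. Mehler's formula gives

$$\mathbb E\big[g(\langle\theta,x\rangle)\,\sigma(\langle w,x\rangle)\big]=m^s\,\mathbb E|\sigma(z)|.$$

Taking the spherical gradient in $w$ verifies Assumption 1(a), with $\chi=s\,\mathbb E|\sigma(z)|$. Parts (b) and (c) hold because $|h|=|\sigma'(\langle w,x\rangle)|$.

Let $\hat g_i$ be the orthonormal Hermite coefficients of $g$. The test accuracy equals

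$$\tfrac12+\tfrac12\sum_i\hat g_i^2m^i.$$

Here $\sum_i\hat g_i^2=1$, and only indices $i\ge s$ with the parity of $s$ occur. The accuracy thus tends to $1$ if $m^s\to1$, and to $1/2$ if $m\to0$.

For large $p$ we have $\mathcal L^3d_1^{s-1}\le\lceil p^{s/2}\rceil\le d_j^{s-1}/\mathcal L$ whenever $j\ge p/\log p$. The three claims follow from Theorem 3, Theorem 4 and Proposition 5, respectively. □
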